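\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mcal}{\mathcal}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\PL}{PL}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Ent}{Ent}

\title{\textbf{Private Generative Modeling for Ranking Data:\\
An Oracle Reduction and a Cube-Root Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic rankings are meant to be shared in place of real ones. Latent preference models generate them by embedding the rankers and then learning the embedded population. Making the second stage differentially private is not enough, because one ranker can move the whole embedding. We prove a private oracle reduction that removes this obstacle for data of any type. For every embedding criterion with bounded sensitivity and finitely many labels, there is a randomized, nearly optimal embedding after which every private algorithm stays private, provided it is run on a subsample of inverse polylogarithmic rate. We use the reduction to determine, up to logarithmic factors, how many complete rankings of $n$ items are needed for $(\eps,\delta)$-private generation. Here $\eps$, the latent dimension and a small Kendall--Wasserstein error are fixed, and $\delta\le 1/n$ is inverse polynomial. For Plackett--Luce populations on a latent simplex the answer is $n^{1/2}$. If rankings lie within a small average distance $\eta$ of the order of their latent utilities, with preference weights on a grid of polynomial size, the answer is $n^{1/3}+(\eta n)^{1/2}$. Without privacy, a constant number suffices in both cases. Utilities and weights are unobserved, and no boundedness, eigenvalue or pure-ranker condition is needed. The algorithms are not computationally efficient.
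\end{abstract}

\section{Introduction}

Ballots, product rankings and annotators' orderings of model outputs describe a population, but each of them also describes a person. One way to share such data is to fit a generator and distribute synthetic rankings. \citet{shi} recently proposed a generator that embeds the rankers in a low-dimensional preference simplex, learns the distribution of the embedded points, and decodes new points through the Plackett--Luce (PL) model. Its organizing principle is an oracle reduction from ranking generation to learning in the latent space. Privacy-preserving data sharing is the first application listed in that paper, but its guarantees concern accuracy only.

Formally, we observe independent complete rankings $R_1,\ldots,R_m$ of $n$ items from a population $\PP_R$. Ranker $j$ has an unobserved weight $\pi_j$ in the simplex $\Delta^{K-1}$ and utility vector $H\pi_j$, where $H\in\mathbb R^{n\times K}$ is unknown. We wish to publish a law $\widehat\PP_R$ that is close to $\PP_R$ in $W_{1,\tau}$, the Wasserstein distance induced by the normalized Kendall distance $d_\tau$. The publishing algorithm $\mathsf A$ must be $(\eps,\delta)$-private \citep{dworkroth}: for all datasets $D,D'$ that differ in one row, called neighbors, and all events $O$,
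\[
\PP\{\mathsf A(D)\in O\}\le e^{\eps}\,\PP\{\mathsf A(D')\in O\}+\delta .
\]
This must hold whether or not the model is correct.

The two-stage design conflicts with this requirement. An embedding is computed from all rankers jointly, by a nonconvex optimization that may have many distant solutions. Changing one ranking can therefore change every estimated weight, while a private second stage protects only against a change in one of its inputs. Publishing the weights is no remedy, since each describes an individual. This raises the following question:
\begin{center}
\emph{Can a latent embedding be used without exposing the rankers,\\ and how many rankers does private generation then need?}
\end{center}

\subsection{Private latent labeling and the cube-root law}

Our first result (Theorem~\ref{thm:oracle}) is not specific to rankings. Suppose each record is to receive a label from a finite set $\mcal L$, and labelings are judged by a score of bounded sensitivity. We construct a random labeling whose score is always within $\gamma m$ of the best. Any private algorithm can be run on a random subsample of the labeled records, and the whole pipeline is private. The subsampling rate is of order
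\[
\frac{\gamma\eps^2}{\log(1/\delta)\,\log(m|\mcal L|/\delta)} .
\]
The optimal labeling need not be unique, identifiable or stable.

We apply this to two classes of populations. Write $\ord(q)$ for the ranking by decreasing $q_i$, with ties going to the smaller index. Write $\PL(q)$ for the law of $\ord(q+\xi)$, where $\xi$ has independent standard Gumbel entries.
\begin{itemize}
\item $\mcal M_{n,K}$ consists of the laws $\int\PL(H\pi)\,d\PP_\pi(\pi)$, with $H$ and $\PP_\pi$ arbitrary. This is the model of \citet{shi} without its regularity conditions.
\item $\mcal N_{n,K}(\eta,G)$ describes rankers who nearly follow their utilities. It consists of the laws of rankings $R$ that can be coupled with a weight $\pi$ in the grid $\Delta_G=\Delta^{K-1}\cap G^{-1}\mathbb Z^K$ so that $\E\,d_\tau(R,\ord(H\pi))\le\eta$ for some $H$. The noise is otherwise arbitrary.
\end{itemize}
Fix $K\ge2$, $\eps\le1$ and a target error $\alpha\le1/100$. Let $G$ and $1/\delta$ lie between $n$ and a fixed power of $n$, and let $\eta$ be at most a small multiple of $\alpha^4$. Theorem~\ref{thm:main} shows that the number of rankers needed is
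\[
\widetilde\Theta\big(n^{1/2}\big)\quad\text{for }\mcal M_{n,K},
\qquad
\widetilde\Theta\big(n^{1/3}+(\eta n)^{1/2}\big)\quad\text{for }\mcal N_{n,K}(\eta,G).
\]
Without privacy both numbers are bounded as $n$ grows. The exponent $1/3$ is the same in every fixed latent dimension, and it is attained without observing any weight or utility.

\subsection{Related work}

Privacy for preference data has been studied for rank aggregation \citep{alabi}, for inference from pairwise comparisons \citep{xiagu}, and for synthesizing alignment data \citep{gaoyang}. Private synthetic measures with Wasserstein guarantees are studied by \citet{bsv} and \citet{he}. Our question is how the sample size for an entire ranking population grows with the number of items.

Releasing $N$ binary means privately takes about $\sqrt N$ records in general. The lower bound \citep{buv} rests on fingerprinting codes \citep{bonehshaw,tardos}. Fewer records suffice when the data have small diameter \citep{friendly} or lie near a low-dimensional subspace \citep{singhal}. Comparisons induced by low-dimensional utilities need have neither property. The closest work on such data is \citet{bns}. For privately learning $N$ thresholds of an \emph{observed} feature, they give a lower bound of order $N^{1/3}$ and an upper bound of order $N^{1/2}$. Theorem~\ref{thm:mean} attains the exponent $1/3$ for releasing means when the features are \emph{hidden}.

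Our lower bounds adapt known constructions to rankings: the Boneh--Shaw code, the padded Tardos code of \citet{ptu}, and the score attack of \citet{cwz}. Clustering followed by noisy averaging is also an established route to private summaries and synthetic data \citep{gkm,zhou}, and our $n^{1/2}$ upper bound follows it. The main new results are the reduction and the upper bounds below $n^{1/2}$.

\citet{hu} analyze private algorithms that follow non-private preprocessing. Their bounds depend on the sensitivity of the preprocessing map, which can be very large for an embedding. We require bounded sensitivity only of the criterion, and we construct the map. The exponential mechanism \citep{mt} has a similar hypothesis, but selecting a whole labeling with it has an error guarantee of order $m\log|\mcal L|/\eps$, which is vacuous here. Our proof combines the optimality conditions for channel capacity \citep{gallager} with a form of reverse hypercontractivity \citep[cf.][]{mos}. The resulting optimality property has the form of the variational principle of \citet{ekeland}.

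\subsection{Notations}

Let $[n]=\{1,\ldots,n\}$, let $d_H$ be Hamming distance, and let $\Ent$ be Shannon entropy. For $v\in\mathbb R^d$, $\|v\|$ is the Euclidean norm, while $|v|_1=d^{-1}\sum_i|v_i|$ and $|v|_2^2=d^{-1}\sum_iv_i^2$ are normalized. Sets are identified with their indicators. The letters $c,C$ denote positive absolute constants, and $\widetilde\Theta$ hides powers of $\log n$ and factors depending on fixed parameters. Throughout, $\eps\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. We use composition and the Laplace and Gaussian mechanisms as in \citet{dworkroth}.

\section{Proposed method}

\subsection{Latent labeling by maximum entropy}\label{sec:label}

Let $D=(x_1,\ldots,x_m)$ be a dataset with rows in any set. A labeling is a vector $\zeta\in\mcal L^m$, and its quality is a score $u(D,\zeta)\in[-\infty,\infty)$.

\begin{condition}\label{cond:score}
Every dataset has a labeling of finite score. For all neighbors $D,D'$ and every $\zeta$, there is $\zeta'$ with $d_H(\zeta,\zeta')\le1$ and $u(D',\zeta')\ge u(D,\zeta)-1$.
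\end{condition}

Fix $\gamma\in(0,1]$ and put
\[
\beta=\eps/4,\qquad \theta=\delta/m,\qquad p=\beta\gamma/\log(|\mcal L|/\theta).
\]
Let $\nu_\zeta$ be the product law on $(\mcal L\cup\{*\})^m$ whose $j$th coordinate is the blank $*$ with probability $1-p$, is $\zeta_j$ with probability $p(1-\theta)$, and is drawn uniformly from $\mcal L$ with probability $p\theta$. Among laws $\mu$ on labelings of finite score, let $\mu_D$ maximize
\begin{equation}\label{eq:capacity}
\Ent\Big(\sum_\zeta\mu(\zeta)\nu_\zeta\Big)+\beta\sum_\zeta\mu(\zeta)\,u(D,\zeta).
\end{equation}
The objective rewards the entropy of a sparse view of the labeling. This is much smaller than the entropy of the full labeling, so it does not overwhelm the score.

For $y\in(\mcal L\cup\{*\})^m$, let $D[y]$ be the table whose $j$th row is $(x_j,y_j)$ if $y_j\ne*$ and is entirely blank otherwise. Let $\zeta_S$ be $\zeta$ with the entries outside $S$ replaced by $*$. Given an algorithm $\mathsf M$ on such tables, the \emph{pipeline at rate $\kappa$} does the following:
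\begin{enumerate}
\item Draw $\zeta\sim\mu_D$.
\item Put each $j\in[m]$ in $S$ independently with probability $\kappa$, independently of $\zeta$.
\item Publish only $\mathsf M(D[\zeta_S])$.
\end{enumerate}
Privacy of $\mathsf M$ refers to any change of one row, including blanking it.

\subsection{Private means with hidden features}\label{sec:mean}

Let $\mcal F$ be a known nonempty family of subsets of a known finite set $\mcal Z$. Call $x_1,\ldots,x_m\in\{0,1\}^N$ \emph{$\eta$-representable} if there are $z_j^*\in\mcal Z$ and $f_i^*\in\mcal F$ such that $x_{ji}=f_i^*(z_j^*)$ for all but $\eta mN$ pairs $(j,i)$. Neither $z_j^*$ nor $f_i^*$ is observed. We wish to release $\bar x=m^{-1}\sum_jx_j$.

The idea is to fit each column by members of $\mcal F$ and to average the fit over a privately published reference measure on $\mcal Z$. One record then moves each answer by about $1/m$, but only in the columns where the other records fail to predict it. These should be a fraction of about $1/m+\eta$, giving squared sensitivity $N/m^3+\eta N/m^2$. The score below is designed to make this true of every record.

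For a large absolute constant $C_0$, set
\begin{equation}\label{eq:lambda}
\lambda=\Big\lceil\frac{C_0}{\alpha\eps}\log\frac{mN|\mcal Z||\mcal F|}{\delta}\Big\rceil,\quad
b=\lambda^7,\quad m_0=\lfloor m/\lambda^6\rfloor,\quad \rho=\lambda N\Big(\frac bm+\eta\Big).
\end{equation}
If $\eta>1/\lambda$, we apply the Gaussian mechanism to $\bar x$. Otherwise each record receives a label $\zeta_j=(z_j,v_j)\in(\mcal Z\cup\{\bot\})^2$. Here $z_j$ is its imputed feature, $v_j$ is its vote for a point of the reference measure, and $\bot$ means that the entry is unused. For $U\subseteq\mcal Z$, let $Z(U)=|\{j:z_j\in U\}|$ and $V(U)=|\{j:v_j\in U\}|$. A \emph{wedge} is a set $f\triangle f'$ with $f,f'\in\mcal F$. Define
\begin{align*}
\ell_i(f)&=b+|\{j:z_j\ne\bot,\ f(z_j)\ne x_{ji}\}|,&
\Psi_i&=\Big(\sum_{f\in\mcal F}\ell_i(f)^{-\lambda}\Big)^{-1/\lambda},\\
\Gamma&=\max_{\mcal U}\big\{V({\textstyle\bigcup}\,\mcal U)-2Z({\textstyle\bigcup}\,\mcal U)-b|\mcal U|\big\},&
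\Xi&=\max_{f\in\mcal F}|V(f)-Z(f)|,
\end{align*}
where $\mcal U$ ranges over families of wedges, including the empty family. The score is
\begin{equation}\label{eq:score}
u=Z(\mcal Z)+V(\mcal Z)-\rho^{-1}\sum_{i=1}^N\Psi_i-4\Gamma-\Xi
\end{equation}
if the votes take at most $m_0$ distinct values in $\mcal Z$, and $u=-\infty$ otherwise. The term $\Psi_i$ measures the fit to column $i$. The terms $\Gamma$ and $\Xi$ tie the votes to the features at small and large scales.

We run the pipeline with score $u/11$, tolerance $\gamma=1/(11\lambda)$, privacy parameters $(\eps/3,\delta/35)$ and rate $\kappa=\lambda^{-3}$. The algorithm $\mathsf M$ has two steps. First, with $V_S(z)$ the number of sampled votes for $z$ and $L_z$ independent Laplace variables of scale $12/\eps$, it computes the reference measure
\[
\widehat V(z)=\frac{\max\{V_S(z)+L_z-2\lambda^2,\,0\}}{(1+1/\lambda)\kappa m}.
\]
Second, for a table $B$, let $\ell_i^B(f)$ be $b$ plus $\kappa^{-1}$ times the number of nonblank rows of $B$ with $z_j\neq\bot$ and $f(z_j)\ne x_{ji}$. Put
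\begin{equation}\label{eq:g}
g_i(B)=\frac{\sum_f\ell_i^B(f)^{-\lambda-1}\,\widehat V(f)}{\sum_f\ell_i^B(f)^{-\lambda-1}} .
\end{equation}
The algorithm privately tests whether $g$ is stable at its input and, if so, releases it with Gaussian noise (Lemma~\ref{lem:ptr}). Answers are truncated to $[0,1]$.

\subsection{Decoding into a ranking generator}

Let $\Phi(R)=(\one\{a\succ a'\text{ in }R\})_{a<a'}$, so that $d_\tau(R,R')=|\Phi(R)-\Phi(R')|_1$. For suitable absolute constants, set
\[
t=c\alpha^2,\qquad k=\lceil(C/t)^{K+1}\rceil,\qquad N=\lceil Ct^{-2}n\log(n/t)\rceil .
\]
Let $\mcal Z=\Delta_G\cup\{z_0\}$, where $z_0$ is an extra point, and let $\mcal F$ consist of the sets $\{\pi\in\Delta_G:w^\top\pi\ge0\}$ for $w\in\mathbb R^K$. For $\mcal N_{n,K}(\eta,G)$ put $\eta'=k\eta/t$. For $\mcal M_{n,K}$ put $\eta'=1$ and $G=1$.

\begin{algorithm}[H]
\caption{Private generation of rankings}\label{alg}
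\begin{algorithmic}[1]
\State \textbf{Labeling:} Draw $\zeta\in[k]^m$ and $S$ as in Section~\ref{sec:label}, using the $k$-means score
$u=-\min_{y_1,\ldots,y_k}\sum_j|\Phi(R_j)-y_{\zeta_j}|_2^2$,
tolerance $\gamma=t$, parameters $(\eps/3,\delta/35)$ and the largest rate $\kappa$ allowed by Theorem~\ref{thm:oracle}.
\State \textbf{Comparisons:} Draw $N$ independent uniform pairs of items. Let $\phi(R)\in\{0,1\}^N$ list these coordinates of $\Phi(R)$, and let $\phi(Q)=\E_{R\sim Q}\phi(R)$.
\State \textbf{Release:} For each $a\in[k]$, release $|\{j\in S:\zeta_j=a\}|/m$ by the Laplace mechanism. Release the mean of the $m$ vectors $\phi(R_j)\one\{j\in S,\zeta_j=a\}$ by Section~\ref{sec:mean}, with accuracy $\kappa t/k$ and noise level $\eta'$. Give each release the budget $(\eps/(6k),\delta/(70k))$. Divide by $\kappa$ and truncate to $[0,1]$ to obtain $\hat w_a$ and $\hat s_a$.
\State \textbf{Decoding:} Choose a PL law $\widehat Q_a$ that minimizes $|\hat w_a\phi(Q)-\hat s_a|_1$ to within $t/k$. Let $\tilde w$ be a probability vector nearest to $\hat w$ in $\ell_1$.
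\State \textbf{Output:} $\widehat\PP_R=\sum_a\tilde w_a\widehat Q_a$.
\end{algorithmic}
\end{algorithm}

Any number of synthetic rankings can be drawn from $\widehat\PP_R$ at no further privacy cost.

\section{Theoretical properties}

We begin with the reduction. All proofs are in the supplementary material below.

\begin{theorem}[Private oracle reduction]\label{thm:oracle}
Suppose Condition~\ref{cond:score} holds.
\begin{enumerate}
\item[(i)] Every $\zeta$ in the support of $\mu_D$ satisfies
\begin{equation}\label{eq:ekeland}
u(D,\zeta)\ge u(D,\zeta')-\gamma\,d_H(\zeta,\zeta')\qquad\text{for all }\zeta'\in\mcal L^m .
\end{equation}
\item[(ii)] For every $(\eps,\delta)$-private $\mathsf M$, the pipeline is $(3\eps,35\delta)$-private whenever
\[
0<\kappa\le\frac{\gamma\eps^2}{16\log(2/\delta)\log(m|\mcal L|/\delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\mcal T$ be any nonempty set of labeled datasets, for instance the typical samples of a latent variable model, and take $u(D,\zeta)=-d_H(D[\zeta],\mcal T)$. If the unobserved true labels put the data in $\mcal T$, the imputed labels put them within $\gamma m$ rows of $\mcal T$. Thus a private procedure designed for observed labels can be used with hidden labels, at a factor $1/\kappa$ in sample size, if it works on subsamples of such slightly corrupted data.
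\end{remark}

\begin{remark}
The factor $\log|\mcal L|$ cannot be removed by another choice of $\mu_D$. Take $\gamma=1/4$, $\eps=1/10$, $\delta\le10^{-3}$ and $|\mcal L|=4^m$. Let the records be independent uniform subsets of $\mcal L$, and let $u=\max_z|\{j:\zeta_j=z\in x_j\}|$. With probability at least $1-\exp(-2^m)$ the records share an element. Then \eqref{eq:ekeland} gives a label $z$ that is assigned to, and contained in, three quarters of them. If $\kappa m\ge C\log(1/\delta)$, a private thresholded histogram returns $z$ with probability $0.99$, so the output lies in a random record with probability at least $0.73$. Privacy limits this probability to $e^{3\eps}/2+35\delta<0.72$. Hence $\kappa\le C\log(1/\delta)/\log|\mcal L|$ is necessary.
\end{remark}

The next result uses \eqref{eq:ekeland} both globally and for small modifications of the labeling.

\begin{theorem}[Means with hidden features]\label{thm:mean}
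Let $\lambda$ be as in \eqref{eq:lambda}, and suppose
\[
m\ge\lambda^{11}\big(N^{1/3}+\sqrt{\eta N}\big).
\]
Then the algorithm of Section~\ref{sec:mean} is $(\eps,\delta)$-private on all datasets. On every $\eta$-representable dataset its output $\hat x$ satisfies $\E|\hat x-\bar x|_1\le\alpha$.
\end{theorem}

We now return to rankings. The \emph{risk} of a generator over a class is the supremum of $\E\,W_{1,\tau}(\widehat\PP_R,\PP_R)$ over that class.

\begin{theorem}[Error of the private generator]\label{thm:upper}
Let $\Lambda=(2/\alpha)^K\eps^{-1}\log(mnG/\delta)$. Algorithm~\ref{alg} is $(\eps,\delta)$-private and has risk at most $\alpha$
\begin{enumerate}
\item[(i)] over $\mcal M_{n,K}$, if $n\ge(2/\alpha)^{CK}$ and $m\ge\Lambda^C\sqrt n$;
\item[(ii)] over $\mcal N_{n,K}(\eta,G)$, if $\eta\le c\alpha^4$ and $m\ge\Lambda^C(n^{1/3}+\sqrt{\eta n})$.
\end{enumerate}
If privacy is not required, there is a generator for which the condition on $m$ can be replaced by $m\ge(2/\alpha)^{CK}$ in both cases.
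\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $n\ge C$, $K\ge2$, $G\ge n$, $\eta\in[0,1]$ and $\delta\le1/n$. A $(1,\delta)$-private generator with risk at most $1/100$ requires
\begin{enumerate}
\item[(i)] $m\ge c\sqrt n$ over $\mcal M_{n,K}$, even if all entries of $H$ lie in $[-1,1]$;
\item[(ii)] $m\ge c(n^{1/3}+\sqrt{\eta n})$ over $\mcal N_{n,K}(\eta,G)$.
\end{enumerate}
\end{theorem}

Let $m^*(\mcal P)$ be the smallest $m$ for which some $(\eps,\delta)$-private generator has risk at most $\alpha$ over $\mcal P$. Since $\Lambda$ is logarithmic in $m$, the last two theorems give the following.

\begin{theorem}[Sample complexity of private ranking generation]\label{thm:main}
Fix $K\ge2$, $\alpha\le1/100$, $\eps\le1$ and $A\ge1$. Let $n\to\infty$ with $G,1/\delta\in[n,n^A]$. Then, uniformly over $0\le\eta\le c\alpha^4$,
\[
m^*(\mcal M_{n,K})=\widetilde\Theta\big(\sqrt n\big),\qquad
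m^*\big(\mcal N_{n,K}(\eta,G)\big)=\widetilde\Theta\big(n^{1/3}+\sqrt{\eta n}\big).
\]
\end{theorem}

\begin{remark}
The grid covers continuous weights under either of two common assumptions. Consider a PL population with $\eta_0=\E\,d_\tau(R,\ord(H\pi))$, and round $\pi$ to $\Delta_G$, moving each coordinate by at most $1/G$. If $\max|H_{ia}|\le B$, rounding reverses only pairs with utility gap at most $2BK/G$. For these pairs the two orders differ in probability by at most $BK/G$, so the population lies in $\mcal N_{n,K}(\eta_0+BK/G,G)$. If instead $H$ is arbitrary and $\PP_\pi$ has density at most $B$, rounding crosses a given hyperplane with probability $O_K(B/G)$, and we may take $\eta=\eta_0+O_K(B/G)$.
\end{remark}

\begin{remark}
The guarantee extends to generated lists of every length. Suppose two rankings are at distance $d$ and each has $r$ items in its top $\ell$ that the other lacks. Then $r^2\le d\binom n2$, so their top-$\ell$ lists are at normalized Kemeny--Snell distance at most $d+4r/n\le4\sqrt d$. Risk $\alpha$ therefore gives risk $4\sqrt\alpha$ for the supremum over lengths used by \citet{shi}.
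\end{remark}

\section{Discussion}

At fixed accuracy, a latent preference simplex makes generation from complete rankings possible with a bounded number of rankers. Privacy brings back a polynomial dependence on the number of items. The exponent is $1/2$ under PL noise and falls to $1/3$ for rankers who follow their utilities closely. Theorem~\ref{thm:oracle} explains why the embedding adds only logarithmic factors, and it applies equally to other methods that first cluster or embed their data.

Several limits should be stated. Problem \eqref{eq:capacity} is concave but has exponentially many variables, so we report no experiments. The dependence on $\alpha$, $\eps$ and $K$ is not optimized, and the inputs are complete rankings. The $n^{1/3}$ lower bound uses utilities of exponentially large range, and the $\sqrt{\eta n}$ lower bound uses noise that is not PL. For low-noise PL populations with utilities of polynomial size, our upper bound applies, but we do not know whether it is sharp.

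\appendix
\section*{Supplementary material}

\section{Proof of Theorem~\ref{thm:oracle}}

For a function $\psi$ on $(\mcal L\cup\{*\})^m$, let $\T\psi(y)$ be its expected value after each coordinate of $y$ is independently kept with probability $s$ and otherwise replaced by $*$.

\begin{lemma}\label{lem:reverse}
Let $0<s\le1/4$ and $r=1-2s$. Suppose $\psi>0$ and $\psi(y)\le3\psi(y')$ whenever $d_H(y,y')=1$. If $Y$ has independent coordinates, then
\[
\exp\{\E\log\T\psi(Y)\}\ge\{\E\,\T(\psi^r)(Y)\}^{1/r}.
\]
\end{lemma}

\begin{proof}
For $x\in[1,3]$ we have $x^{2s}\ge1+2s\log x\ge1+s(x-1)$. For $x\in(0,1]$ we have $x^{2s}\le x^s\le1+s(x-1)$. Hence the derivative of $\log\{1+s(x-1)\}-s(x^r-1)/r$ has the sign of $x-1$, and this function is nonnegative on $(0,3]$. If $m=1$, scale so that $\psi(*)=1$. Then
\[
\E\log\T\psi\ge\frac sr\,\E(\psi^r-1)\ge\frac1r\log\{1+s\,\E(\psi^r-1)\}=\frac1r\log\E\,\T(\psi^r).
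\]
For $m>1$, let $\E_1,\T_1$ act on the first coordinate and $\T_{-1}$ on the others. Put $\psi_1=\{\E_1\T_1(\psi^r)\}^{1/r}$. Both $\T_{-1}\psi$ and $\psi_1$ inherit the ratio bound. The case $m=1$ and concavity of the $L^r$ mean give
\[
\exp\{\E_1\log\T_1\T_{-1}\psi\}\ge\big[\E_1\T_1\{(\T_{-1}\psi)^r\}\big]^{1/r}\ge\T_{-1}\psi_1 .
\]
Take logarithms, average over the other coordinates, and apply the induction hypothesis to $\psi_1$.
\end{proof}

\paragraph{Step 1: optimality.}
Put $\bar\nu_D=\sum_\zeta\mu_D(\zeta)\nu_\zeta$ and $F_D(\zeta)=-\E_{\nu_\zeta}\log\bar\nu_D$. Let $\Omega_D$ be the maximum of \eqref{eq:capacity}. Every $\nu_\zeta$ has full support, so the objective is differentiable. Its derivative in $\mu(\zeta)$ at $\mu_D$ is $F_D(\zeta)-1+\beta u(D,\zeta)$. The first-order conditions give
\begin{equation}\label{eq:kkt}
F_D(\zeta)+\beta u(D,\zeta)\le\Omega_D\quad\text{for all }\zeta,\quad\text{with equality on the support of }\mu_D .
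\end{equation}
The constant is identified as $\Omega_D$ by averaging over $\mu_D$.

If $y,y'$ differ in one coordinate and neither is blank there, then $\nu_\zeta(y)/\nu_\zeta(y')\le|\mcal L|/\theta$ for every $\zeta$. The same bound thus holds for $\bar\nu_D$. If $d_H(\zeta,\zeta')=1$, draws from $\nu_\zeta$ and $\nu_{\zeta'}$ can be coupled to differ in this way with probability at most $p$ and to agree otherwise. Since $p\log(|\mcal L|/\theta)=\beta\gamma$, for all $\zeta,\zeta'$,
\begin{equation}\label{eq:lip}
|F_D(\zeta)-F_D(\zeta')|\le\beta\gamma\,d_H(\zeta,\zeta').
\end{equation}
Together, \eqref{eq:kkt} and \eqref{eq:lip} prove (i).

\paragraph{Step 2: neighboring datasets.}
Let $D,D'$ be neighbors. Condition~\ref{cond:score}, with \eqref{eq:kkt} and \eqref{eq:lip} for $D'$, gives
\[
F_{D'}(\zeta)+\beta u(D,\zeta)\le\Omega_{D'}+2\beta\qquad\text{for all }\zeta .
\]
Average over $\mu_D$. Cross-entropy is at least entropy, so $\Omega_D\le\Omega_{D'}+2\beta$. By symmetry, $\Omega_{D'}\le\Omega_D+2\beta$. Subtracting the equality in \eqref{eq:kkt} from the last display shows that, for \emph{every} $\zeta$ in the support of $\mu_D$,
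\begin{equation}\label{eq:each}
\E_{\nu_\zeta}\log(\bar\nu_D/\bar\nu_{D'})=F_{D'}(\zeta)-F_D(\zeta)\le4\beta=\eps .
\end{equation}

\paragraph{Step 3: privacy.}
Put $s=\kappa/p$, so that $s\le\eps/\{4\log(2/\delta)\}\le1/4$. Fix an event $O$ and let $\psi(y)=\PP\{\mathsf M(D[y])\in O\}+\delta$. Then $\delta\le\psi\le2$, and privacy of $\mathsf M$ gives the ratio bound in Lemma~\ref{lem:reverse}. Write $a_\zeta=\E_{\nu_\zeta}\T\psi\ge\delta$. Since $\psi^r\ge2^{r-1}\psi$ and $1/r-1\le4s$, the lemma yields
\[
\exp\{\E_{\nu_\zeta}\log\T\psi\}\ge a_\zeta(a_\zeta/2)^{1/r-1}\ge a_\zeta(\delta/2)^{4s}\ge e^{-\eps}a_\zeta .
\]
By Jensen's inequality and \eqref{eq:each},
\begin{align*}
\E_{\bar\nu_{D'}}\T\psi
&=\sum_\zeta\mu_D(\zeta)\,\E_{\nu_\zeta}\Big[\frac{\bar\nu_{D'}}{\bar\nu_D}\,\T\psi\Big]\\
&\ge e^{-\eps}\sum_\zeta\mu_D(\zeta)\exp\{\E_{\nu_\zeta}\log\T\psi\}
\ \ge\ e^{-2\eps}\,\E_{\bar\nu_D}\T\psi .
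\end{align*}
A draw from $\nu_\zeta$ thinned at rate $s$ can be coupled to equal $\zeta_S$ except with probability $m\theta=\delta$. Also, $D[y]$ and $D'[y]$ differ in at most one row. Writing $\mathsf A$ for the pipeline, we obtain
\[
\PP\{\mathsf A(D)\in O\}\le\E_{\bar\nu_D}\T\psi\le e^{2\eps}\E_{\bar\nu_{D'}}\T\psi
\le e^{2\eps}\big[e^{\eps}\big(\PP\{\mathsf A(D')\in O\}+\delta\big)+2\delta\big].
\]
As $e^3+2e^2<35$, this proves (ii).\qed

\section{Proof of Theorem~\ref{thm:mean}}

The following lemma is a version of propose-test-release \citep{dworklei} based on deletions, as in \citet{kohli} and \citet{ghazi}. We include its proof for completeness. Let $B^{-J}$ be the table $B$ with the rows in $J$ blanked.

\begin{lemma}\label{lem:ptr}
Let $g$ map tables with $m$ rows to $\mathbb R^N$, let $d_0>0$, and let $h$ be an integer with $C\eps^{-1}\log(1/\delta)\le h\le m$. There is an $(\eps,\delta)$-private algorithm with the following property. If $\|g(B^{-J})-g(B)\|\le d_0$ for all $|J|\le h$, then with probability at least $1-e^{-\eps h/8}$ it returns $g(B)$ plus Gaussian noise of standard deviation $Cd_0\eps^{-1}\sqrt{\log(1/\delta)}$ in each coordinate.
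\end{lemma}

\begin{proof}
Call $J$ safe if $|J|\le h$ and $\{g(B^{-I}):I\supseteq J,\ |I|\le h\}$ has diameter at most $2d_0$. Every set of size $h$ is safe. Let $r(B)$ be the least size of a safe set. Suppose $B,B'$ differ in row $j$. If $J$ is safe for $B$ and $|J|<h$, then $J\cup\{j\}$ is safe for $B'$. Hence $|r(B)-r(B')|\le1$.

Add Laplace noise of scale $2/\eps$ to $r(B)$. If the result exceeds $h/4$, return $0$. Otherwise return $g(B^{-J})$ plus the Gaussian noise, where $J$ is a smallest safe set.

If $r(B),r(B')\le(h-1)/2$, let $J,J'$ be the chosen sets. Then $I=J\cup J'\cup\{j\}$ has size at most $h$, and blanking $I$ makes the two tables equal. So the two vectors are within $4d_0$, and privacy follows by composition. Otherwise both values of $r$ exceed $(h-3)/2$, and each test passes with probability at most $\delta$. Finally, the stability hypothesis gives $r(B)=0$.
\end{proof}

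If $\eta>1/\lambda$, the Gaussian mechanism has error at most $\lambda\sqrt N/m\le1/\lambda$. Assume from now on that $\eta\le1/\lambda$. We use Lemma~\ref{lem:ptr} with budget $(\eps/6,\delta/35)$, $h=\lambda$ and $d_0=C\lambda^{-2}$. The histogram is $(\eps/6,0)$-private, so $\mathsf M$ is $(\eps/3,\delta/35)$-private.

Replacing $\zeta_j$ by $(\bot,\bot)$ lowers $Z(\mcal Z)+V(\mcal Z)$ by at most $2$. It raises $\Gamma$ by at most $2$, raises $\Xi$ by at most $1$, and raises no $\Psi_i$. Afterwards the score does not depend on $x_j$. Thus $u/11$ satisfies Condition~\ref{cond:score}. For large $C_0$, Theorem~\ref{thm:oracle} allows the rate $\lambda^{-3}$. This proves privacy, and gives
\begin{equation}\label{eq:local}
u(\zeta)\ge u(\zeta')-d_H(\zeta,\zeta')/\lambda\qquad\text{for all }\zeta' .
\end{equation}

It remains to prove accuracy, for which we fix the drawn labeling $\zeta$. Constants $C$ below do not depend on $C_0$. For a binomial variable $X$ with mean $\mu$, and for $0<a\le1$ and $x>0$, we use the standard bounds
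\begin{equation}\label{eq:chernoff}
\PP(X>2\mu+x)\le e^{-x},\qquad \PP(|X-\mu|>a\mu+x)\le2e^{-ax/3}.
\end{equation}

\paragraph{Step 1: global optimality.}
We construct a competitor. Take $z_j=z_j^*$. Draw $m_0\ge\lambda^5$ points independently from the empirical law of the $z_j^*$, give each draw $\lambda^6$ votes, and leave the remaining votes unused. If $U$ is a union of $r$ wedges, then $V(U)/\lambda^6$ is binomial with mean at most $Z(U)/\lambda^6$. So $V(U)>2Z(U)+br$ has probability at most $e^{-\lambda r}$. There are at most $|\mcal F|^{2r}$ such families, so $\Gamma=0$ with probability greater than $1/2$. By Hoeffding's inequality, $\Xi\le m/\lambda$ with probability greater than $1/2$. Also,
\[
\sum_i\Psi_i\le\sum_i\ell_i(f_i^*)\le N(b+\eta m)=\rho m/\lambda .
\]
Some labeling therefore has score at least $2m-3m/\lambda$. By \eqref{eq:local}, $u(\zeta)\ge2m-4m/\lambda$. Consequently $\zeta$ has at most $m_0$ distinct votes and satisfies
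\begin{equation}\label{eq:global}
Z(\mcal Z)\ge m-\frac{4m}\lambda,\qquad \Xi\le\frac{4m}\lambda,\qquad \sum_i\Psi_i\le4N(b+\eta m)\le\frac{8Nm}\lambda .
\end{equation}

\paragraph{Step 2: every retained record is well predicted.}
Let $\omega_i$ be the probability law on $\mcal F$ proportional to $\ell_i^{-\lambda-1}$. As a function of the vector $\ell_i$, the quantity $\Psi_i$ is concave, increasing and homogeneous of degree one. Its partial derivatives are $\partial_f\Psi_i=(\Psi_i/\ell_i(f))^{\lambda+1}$. The numbers $(\Psi_i/\ell_i(f))^\lambda$ sum to one, so Jensen's inequality gives $\sum_f\partial_f\Psi_i\ge|\mcal F|^{-1/\lambda}\ge1/2$. Therefore
\begin{equation}\label{eq:omega}
\omega_i(f)\le2\,\partial_f\Psi_i,\qquad \sum_f\omega_i(f)\ell_i(f)\le2\Psi_i\le2\min_f\ell_i(f).
\end{equation}
Put $e_{ij}=\omega_i\{f:f(z_j)\ne x_{ji}\}$, with $e_{ij}=0$ if $z_j=\bot$. Replace $z_j$ alone by $\bot$. By concavity, $\sum_i\Psi_i$ falls by at least $\sum_ie_{ij}/2$. The other terms of \eqref{eq:score} lose at most $10$ in total. Hence \eqref{eq:local} gives
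\begin{equation}\label{eq:novel}
\sum_ie_{ij}^2\le\sum_ie_{ij}\le22\rho\qquad\text{for every }j .
\end{equation}

\paragraph{Step 3: no wedge has too many votes.}
Fix a wedge $U$ and replace all votes in $U$ by $\bot$. Let $\Gamma'$ be the new value of $\Gamma$. Adding $U$ to a family that attains $\Gamma'$ shows that $\Gamma\ge\Gamma'+V(U)-2Z(U)-b$. The terms $V(\mcal Z)$ and $-\Xi$ each lose at most $V(U)$, and $V(U)$ labels have changed. By \eqref{eq:local}, $4\{V(U)-2Z(U)-b\}\le3V(U)$, that is, $V(U)\le8Z(U)+4b$. At a point of $f\triangle f'$, one of $f,f'$ disagrees with any given bit. It follows that
\begin{equation}\label{eq:wedge}
V(f\triangle f')\le8\{\ell_i(f)+\ell_i(f')\}\qquad\text{for all }i,f,f' .
\end{equation}

\paragraph{Step 4: the subsample.}
Let $B=D[\zeta_S]$. Apply \eqref{eq:chernoff} with $(a,x)=(1/\lambda,\lambda^2)$ to the vote counts, and with $(a,x)=(1/(4\lambda),\lambda^3/4)$ to the error counts. By a union bound, with probability at least $1-1/\lambda$, for all $z,i,f$,
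\[
|L_z|\le\lambda^2,\qquad|V_S(z)-\kappa V(z)|\le\frac{\kappa V(z)}\lambda+\lambda^2,\qquad|\ell_i^B(f)-\ell_i(f)|\le\frac{\ell_i(f)}{4\lambda}.
\]
Work on this event. Since at most $m_0$ points have votes,
\begin{equation}\label{eq:ref}
\widehat V(z)\le\frac{V(z)}m,\qquad\sum_z\Big\{\frac{V(z)}m-\widehat V(z)\Big\}\le\frac2\lambda+\frac{4\lambda^2m_0}{\kappa m}\le\frac6\lambda .
\end{equation}

\paragraph{Step 5: stability.}
Hold $\widehat V$ fixed and let $|J|\le\lambda$. For $x\in[0,1]$, let $\ell_i^x$ interpolate linearly from $\ell_i^B$ to $\ell_i^{B^{-J}}$. Let $\omega_i^x$ and $g_i^x$ be the corresponding weights and value in \eqref{eq:g}. Blanking $J$ changes each loss by at most $\lambda/\kappa\le b/(4\lambda)$. Thus $|\ell_i^x/\ell_i-1|\le1/(2\lambda)$, and $\omega_i^x\le C\omega_i$. By \eqref{eq:ref}, \eqref{eq:wedge} and \eqref{eq:omega},
\[
|\widehat V(f)-g_i^x|\le\sum_{f'}\omega_i^x(f')\frac{V(f\triangle f')}m\le\frac{C\ell_i(f)}m .
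\]
Differentiating \eqref{eq:g} now gives
\[
\Big|\frac{dg_i^x}{dx}\Big|\le(\lambda+1)\sum_f\omega_i^x(f)\,\frac{|d\ell_i^x(f)/dx|}{\ell_i^x(f)}\,|\widehat V(f)-g_i^x|\le\frac{C\lambda}{\kappa m}\sum_{j\in J}e_{ij}.
\]
By \eqref{eq:novel} and the assumption on $m$,
\[
\|g(B^{-J})-g(B)\|\le\frac{C\lambda^5\sqrt\rho}m\le C\lambda^9\Big(\frac N{m^3}+\frac{\eta N}{m^2}\Big)^{1/2}\le C\lambda^{-2}=d_0 .
\]
So, except with probability $e^{-\eps\lambda/48}\le1/m\le1/\lambda$, Lemma~\ref{lem:ptr} returns $g(B)$ with noise of standard deviation at most $C/\lambda$.

\paragraph{Step 6: bias.}
By \eqref{eq:global} and \eqref{eq:ref}, $|\widehat V(f)-\bar x_i|\le14/\lambda+\ell_i(f)/m$ for every $f$. Averaging with the weights $\omega_i^0\le C\omega_i$ gives $|g_i(B)-\bar x_i|\le14/\lambda+C\Psi_i/m$. By \eqref{eq:global}, $|g(B)-\bar x|_1\le C/\lambda$. Including the noise and the failure events, the expected error is at most $C/\lambda$. This is at most $\alpha$ for large $C_0$.\qed

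\section{Proof of Theorem~\ref{thm:upper}}

The centers in the $k$-means score can be restricted to the unit cube, so one ranking changes the score by at most one. The $2k$ releases are together $(\eps/3,\delta/35)$-private, by Theorem~\ref{thm:mean}, whose sample size condition is checked in Step 3. Privacy then follows from Theorem~\ref{thm:oracle}.

For accuracy, let $(R_j,\pi_j)$ be independent copies of the pair that defines the population. Put $Q_j=\PL(H\pi_j)$ in case (i), and let $Q_j$ be the point mass at $\ord(H\pi_j)$ in case (ii). Write $\Phi(Q)=\E_{R\sim Q}\Phi(R)$, $X_j=\Phi(R_j)$ and $Y_j=\Phi(Q_j)$. In case (ii) the constant in the hypothesis is chosen so that $\eta\le t^2$.

\paragraph{Step 1: geometry.}
Suppose each of $Q,Q'$ is a PL law or a point mass. They have a coupling under which, for every pair $e$ of items,
\begin{equation}\label{eq:couple}
\PP\{\Phi_e(R)\ne\Phi_e(R')\}=|\Phi_e(Q)-\Phi_e(Q')| .
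\end{equation}
For two PL laws use the same Gumbel noise, so that both comparisons threshold the same variable. If one law is a point mass, the identity is immediate.

Let $w$ be the difference of rows $a$ and $a'$ of $H$ for a uniform pair $a<a'$. Let $\xi$ be an independent logistic variable in case (i), and zero in case (ii). The distance $|\Phi(Q)-\Phi(Q')|_1$ between the laws at weights $\pi,\pi'$ is the probability of $\{w^\top\pi\ge\xi\}\triangle\{w^\top\pi'\ge\xi\}$. These halfspaces have VC dimension at most $K+1$. By \citet{haussler}, a class of VC dimension $d$ has $L^1$ covering number at most $e(d+1)(2e/x)^d$ at radius $x$, under any probability law. Hence $\Delta^{K-1}$ splits into at most $k$ cells of diameter at most $t$ in this distance. Matching the empirical and population masses of the cells and using \eqref{eq:couple},
\begin{equation}\label{eq:general}
\E\,W_{1,\tau}\Big(\frac1m\sum_jQ_j,\ \PP_R\Big)\le t+\sqrt{k/m}+t^2\le3t .
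\end{equation}
The term $t^2$ accounts for $\eta$ in case (ii).

\paragraph{Step 2: clustering removes the noise.}
For an array $X$ with $m$ rows, write $\|X\|_*^2=m^{-1}\sum_j|X_j|_2^2$. Let $P_\zeta$ be the orthogonal projection that replaces each row by its cluster mean. It has rank at most $k$, and $u=m(\|P_\zeta X\|_*^2-\|X\|_*^2)$. Put $\chi=\max_\zeta\|P_\zeta(X-Y)\|_*$. We claim that $\E\chi^2\le t^2$.

In case (ii), $\E\chi^2\le\E\|X-Y\|_*^2\le\eta$. In case (i), let $\Sigma_{jj'}=m^{-1}\langle X_j-Y_j,X_{j'}-Y_{j'}\rangle$, using the inner product of $|\cdot|_2$. Then $\|P_\zeta(X-Y)\|_*^2=\operatorname{tr}(P_\zeta\Sigma)\le\sqrt k\,\|\Sigma\|_F$. Given $\pi_j$, comparisons of disjoint pairs are independent, so the covariance matrix of $X_j$ has absolute row sums at most $(2n-3)/4$. Hence $\E\langle X_j-Y_j,y\rangle^2\le|y|_2^2/n$ for fixed $y$. It follows that $\E\|\Sigma\|_F^2\le1/m+1/n$. The assumptions on $m$ and $n$ give the claim.

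For every labeling, $\|P_\zeta X\|_*^2$ and $\|P_\zeta Y\|_*^2$ differ by at most $2\chi$. The labeling $\zeta^0$ by the cells of Step 1 has $\|Y-P_{\zeta^0}Y\|_*^2\le t$. By \eqref{eq:ekeland}, the drawn labeling has $\|P_\zeta X\|_*^2\ge\|P_{\zeta^0}X\|_*^2-t$. Therefore $\|Y-P_\zeta Y\|_*^2\le2t+4\chi$, and by orthogonality
\begin{equation}\label{eq:denoise}
\E\|Y-P_\zeta X\|_*^2\le\E(2t+4\chi+\chi^2)\le7t .
\end{equation}

\paragraph{Step 3: the releases.}
Let $w_a=m^{-1}|\{j:\zeta_j=a\}|$ and $s_a=m^{-1}\sum_{j:\zeta_j=a}\phi(R_j)$. Put $r_a=|\hat w_a-w_a|+|\hat s_a-s_a|_1$. In case (i), every input to Theorem~\ref{thm:mean} is $1$-representable. In case (ii), represent the zeroed rows by $z_0$, the other rows by $\pi_j$, and each comparison by its halfspace. The fraction of errors is at most $m^{-1}\sum_j|\phi(R_j)-\phi(Q_j)|_1$, which has mean at most $\eta$. By Markov's inequality, all $k$ inputs are $\eta'$-representable except with probability $t/k$.

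Sauer's lemma gives $\log(|\mcal Z||\mcal F|)\le CK^2\log(2G)$. The quantities $k$, $1/t$, $1/\kappa$ and $N/n$, and hence the $\lambda$ of each call, are bounded by absolute powers of $\Lambda$. So the assumption on $m$ implies that of Theorem~\ref{thm:mean}. After division by $\kappa$, subsampling contributes error at most $(\kappa m)^{-1/2}$ per coordinate, and the Laplace noise contributes $Ck/(\eps\kappa m)$. Altogether, $\sum_a\E r_a\le Ct$.

\paragraph{Step 4: decoding.}
Point masses are limits of PL laws, so each $Q_j$ is a valid competitor to $\widehat Q_a$. For $\zeta_j=a$, the triangle inequality gives
\[
w_a|\phi(\widehat Q_a)-\phi(Q_j)|_1\le2w_a|\phi(Q_j)-s_a/w_a|_1+2r_a+t/k .
\]
The $N$ pairs are independent of the data and of $\zeta$. Averaged over them, $|\phi(Q_j)-s_a/w_a|_1$ equals $|Y_j-(P_\zeta X)_j|_1$. Average over $j$ within each cluster, sum over clusters, and use \eqref{eq:denoise} to get
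\[
\E\,\frac1m\sum_j|\phi(\widehat Q_{\zeta_j})-\phi(Q_j)|_1\le C\sqrt t .
\]
By Hoeffding's inequality and a union bound over $(n!)^2$ pairs of rankings, with probability at least $1-t$ we have $d_\tau(R,R')\le|\phi(R)-\phi(R')|_1+t$ for all $R,R'$. On this event, \eqref{eq:couple} gives $W_{1,\tau}(\widehat Q_a,Q_j)\le|\phi(\widehat Q_a)-\phi(Q_j)|_1+t$. Replacing the weights $w$ by $\tilde w$ costs at most $\sum_ar_a$. With \eqref{eq:general}, the risk is at most $C\sqrt t\le\alpha$.

Without privacy, use an exact $k$-means labeling and the exact $w_a,s_a$. Step 3 is then unnecessary, and the other steps need only $m\ge(2/\alpha)^{CK}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following form of the fingerprinting argument.

\begin{lemma}\label{lem:attack}
Let $a\in[0,1]^N$ be the output of a $(1,\delta)$-private algorithm on a random dataset, with coins independent of all other variables. Let $\mcal G$ be a $\sigma$-field that determines every row except row $j$. If $S_{1j},\ldots,S_{Nj}$ are independent and centered given $\mcal G$, then
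\[
\E\sum_ia_iS_{ij}\le e\Big(\sum_i\E S_{ij}^2\Big)^{1/2}+\delta\sum_i\E|S_{ij}| .
\]
\end{lemma}

\begin{proof}
Let $a'$ be the output when row $j$ is replaced by a fixed value. Condition on the data and the $S_{ij}$, and apply privacy to the positive part of $\sum_ia_iS_{ij}$, which is at most $\sum_i|S_{ij}|$. This bounds the left side by $e\,\E|\sum_ia_i'S_{ij}|+\delta\sum_i\E|S_{ij}|$. Given $\mcal G$, $a'$ is independent of the $S_{ij}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Call the first $N=\lfloor n/2\rfloor$ items coded and the others reference items. Let $a_i$ and $p_i$ be the probabilities, under $\widehat\PP_R$ and $\PP_R$, that coded item $i$ precedes a uniform reference item. At least half of all pairs consist of one item of each kind, so $|a-p|_1\le2W_{1,\tau}(\widehat\PP_R,\PP_R)$. Thus $\E|a-p|_1\le0.02$ for populations in the class. We may assume $m\le\sqrt n$, so that $\delta m\le n^{-1/2}$ is small.

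\paragraph{The bound $\sqrt n$.}
Let the $\vartheta_i$ be independent and uniform on $[-1,1]$. Let every column of $H$ equal $\vartheta_i$ at coded item $i$ and zero at the reference items. Then $p_i=1/(1+e^{-\vartheta_i})$ and $\E\vartheta_ip_i>0.07$. Let $\xi_{ji}$ be the Gumbel noise of ranker $j$ at item $i$. The location score $1-e^{-\xi_{ji}}$ has mean zero and variance one. Put $S_{ij}=(1-\vartheta_i^2)(1-e^{-\xi_{ji}})$. Integration by parts gives
\[
\sum_{i,j}\E a_iS_{ij}=\sum_i\E\big[(1-\vartheta_i^2)\,\partial_{\vartheta_i}\E(a_i\mid\vartheta)\big]=2\sum_i\E\vartheta_ia_i\ge0.1N .
\]
Apply Lemma~\ref{lem:attack} with $\mcal G$ generated by $\vartheta$ and the other rows. It bounds the left side by $m(e\sqrt N+\delta N)$. This proves (i).

\paragraph{The bound $n^{1/3}$.}
Encode $x\in\{0,1\}^N$ by the following ranking $R(x)$. First come the coded items with $x_i=1$, by decreasing index. Then come the reference items in a fixed order. Last come the coded items with $x_i=0$, by increasing index.

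Let the $\vartheta_i$ be independent and uniform on $\{0,\ldots,G\}$. A ranker has weight $(y/G,1-y/G,0,\ldots,0)$ with $y$ uniform on $[G]$. Give coded item $i$ the utility $(2G+2)^i(\vartheta_i+\frac12-y)$, and give the reference items distinct constant utilities in $(-\frac14,\frac14)$. These utilities are linear in the weight. Their order is $R(x)$ with $x_i=\one\{y\le\vartheta_i\}$. The population lies in $\mcal N_{n,K}(0,G)$, and $p_i=\vartheta_i/G$.

We may assume $m\le n^{1/3}$. The $y_j$ are then distinct with probability at least $1/2$. Condition on this event, so that $\E|a-p|_1\le0.04$. Now fix the $y_j$ and index the rankers so that $y_1<\cdots<y_m$. Put $y_0=0$, $y_{m+1}=G+1$, $I_j=\{y_j,\ldots,y_{j+1}-1\}$ and $g_j=|I_j|/(G+1)$. Define
\[
b_j=\E\big[(p_i-\tfrac12)\one\{\vartheta_i\ge y_j\}\big],\qquad
S_{ij}=b_j\Big(\frac{\one\{\vartheta_i\in I_j\}}{g_j}-\frac{\one\{\vartheta_i\in I_{j-1}\}}{g_{j-1}}\Big).
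\]
The rows other than $j$ reveal exactly which interval contains each $\vartheta_i$, except that they do not separate $I_{j-1}$ from $I_j$. Given those rows, the $S_{ij}$ are therefore independent and centered. Also, $\E S_{ij}^2\le1/g_j+1/g_{j-1}$ and $\E|S_{ij}|\le2$.

Since $b_0=b_{m+1}=0$, summation by parts shows that $\sum_jS_{ij}$ is the conditional mean of $p_i-\frac12$ given the data. Apply Lemma~\ref{lem:attack} and then average over the $y_j$:
\[
\Big(\frac1{12}-0.02\Big)N\le\sum_i\E a_i\big(p_i-\tfrac12\big)\le2e\sqrt N\sum_{j=0}^m\E g_j^{-1/2}+2\delta mN .
\]
The spacings are exchangeable and $\PP(g_0\le x)\le2mx$, so $\E g_j^{-1/2}\le C\sqrt m$. Hence $m^{3/2}\ge c\sqrt N$.

\paragraph{The bound $\sqrt{\eta n}$.}
Let $\eta>0$ and $\eta_1=\eta/100$. Declare each coded item active independently with probability $\eta_1$. For an active item, draw $p_i$ from the arcsine density $c_1/\sqrt{p(1-p)}$. For an inactive item, draw $p_i$ uniformly from $\{0,1\}$. The population is the law of $R(x)$ for independent $x_i\sim\mathrm{Bernoulli}(p_i)$.

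Its rankings all lie within distance (number of active items)$/N$ of one fixed ranking. By Markov's inequality it belongs to $\mcal N_{n,K}(\eta,G)$ with probability at least $0.99$, so $\E|a-p|_1\le0.03$. Let $A_i(p)$ be the mean of $a_i$ when $p_i$ is set to $p$. It is a polynomial in $p$, and it does not depend on whether item $i$ is active. Accuracy at the inactive items gives $\sum_i\{A_i(1)-A_i(0)\}\ge N/2$. Put
\[
S_{ij}=\frac{x_{ji}-p_i}{\eta_1\sqrt{p_i(1-p_i)}}\quad\text{if $i$ is active},\qquad S_{ij}=0\quad\text{otherwise}.
\]
Since $p(1-p)A_i'(p)=\sum_j\E[a_i(x_{ji}-p)\mid p_i=p]$, we have
\[
\sum_{i,j}\E a_iS_{ij}=c_1\sum_i\int_0^1A_i'(p)\,dp\ge c_1N/2 .
\]
Apply Lemma~\ref{lem:attack} with $\mcal G$ generated by the parameters and the other rows. It bounds the left side by $m(e\sqrt{N/\eta_1}+\delta N)$. Hence $m\ge c\sqrt{\eta N}$. Together with the previous bound, this proves (ii).\qed

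\end{document}
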